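# Stabilization of Uncertain Discrete-Time Linear Systems with a Guaranteed Inter-Event Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers event-triggered control, through a zero-order hold, of a discrete-time linear system with time-varying mismatched uncertainty $\Delta A^T\Delta A\le\delta^2F$, $F>0$. Suppose that the usual Riccati condition holds at level $\delta_1$. We show that at level $(1-\theta)\delta_1$ the system is stabilized by a static gain and a relative triggering rule that is tested only once every $N$ steps, where
$$N\asymp\max\{1,\;L^{-1}\min(\theta,\sqrt{\theta/q})\}.$$
For $F=I$ and fewer inputs than states, $L=\|A-I\|$ and $q=\lceil\log_2(L/\delta_1)\rceil$. The constants are explicit and independent of the dimension, the input matrix and the Riccati solution. Conversely, for small $L$ and $\theta$ there is a third-order plant on which every causal stabilizing controller must update its input at a worst-case average rate of order at least $\min(1,L/\theta)$. The square-root term is also shown to be necessary, in the worst case, for fixed-period designs with an $\ell_2$-gain certificate.

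**Index Terms:** discrete-time event-triggered control, mismatched uncertainty, Riccati inequality, inter-event time, input-to-state stability.

## I. Introduction

A networked control system must tolerate model error while using its channel sparingly. Event-triggered control [4] addresses the second requirement by transmitting only when a state-dependent test fires. Tripathy, Kar and Paul [1] treated both requirements for discrete-time plants with mismatched uncertainty. Their main theorem derives a gain and a relative threshold from a Riccati equation and proves input-to-state stability (ISS). It gives no lower bound on the time between events, so the loop may transmit at every step. Later versions [2], [3] weaken the hypothesis.

Periodic event-triggered control [5] and recent co-design methods [6] provide matrix inequalities to be solved for a particular plant or data set. Lifting [7] decides whether a given plant admits a given $H_\infty$ level at a given period, and Oishi [8] studied how sampled-data robust stabilization depends on the period. Explicit bounds on the sampling interval, such as [9], involve the gains of a controller chosen beforehand. These gains can be arbitrarily large near the robustness limit.

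On the converse side, Antunes and Hespanha [10] showed, under a regularity assumption on the scheduler, that event triggering cannot improve both the $\ell_2$ gain and the rate of optimal periodic control. Their disturbance is additive, and their actuator may change the input at every step.

The question here is how much silence can always be obtained by giving up a fraction $\theta$ of the uncertainty margin. To our knowledge, no earlier bound answers it uniformly over plants, with a matching obstruction.

### Highlights of contributions

1. Under a hypothesis weaker than that of [1], Theorem 1 gives ISS together with an explicit, dimension-free inter-event time. The time exceeds one step when $L$ is small enough, as for a plant sampled quickly.
2. Theorem 2 shows that the resulting rate has the optimal worst-case order when $L$ and $\theta$ are small and $q\theta$ is bounded. It covers all causal controllers and triggers that act through a zero-order hold.
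3. Theorem 3 shows that the remaining term, which involves $q$, is unavoidable for fixed-period designs with an $\ell_2$-gain certificate.

### Notation & Definitions

The symbol $\|\cdot\|$ denotes the Euclidean or induced norm, and $\|\cdot\|_2$ is the norm of $\ell_2$ sequences indexed by $t\ge0$.

**Definition 1.** A loop with input $d$ is *exponentially ISS* if there are $c>0$ and $\rho<1$ such that
$$\|x(k)\|\le c\rho^k\|x(0)\|+c\sup_t\|d(t)\|$$
for all initial states, inputs and admissible uncertainty sequences.

## II. Robust Control Design

*System description.* Consider
$$x(k+1)=Ax(k)+Bu(k)+w(k),\tag{1}$$
$$w(k)=\Delta A(k)x(k)+d(k),\qquad \Delta A(k)^T\Delta A(k)\le\delta^2F.\tag{2}$$
Here $x\in\mathbb R^n$, $B\in\mathbb R^{n\times m}$ has full column rank, $F>0$, and $d$ is an external disturbance. No matching condition is imposed. We call $\delta$ the *level* of the uncertainty, and write $C=F^{1/2}$ and $E=A-I$.

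*Riccati condition at level $\delta_1>0$.* There exist $P>0$ and $K_1$ such that, with $A_1=A+BK_1$,
$$(A_1x+w)^TP(A_1x+w)-x^TPx\le\delta_1^{-2}\|w\|^2-x^TFx\quad\text{for all }x,w.\tag{3}$$
This holds, for instance, if $P<\delta_1^{-2}I$ and
$$A_1^T(P^{-1}-\delta_1^2I)^{-1}A_1-P+F\le0,$$
the standard condition of quadratic stabilization [11]. Summing (3) along $u=K_1x$ gives the only consequence that we use:

**(H)** For $x(0)=0$ and every $w\in\ell_2$, some input with $u(0)=0$ gives $\delta_1\|Cx\|_2\le\|w\|_2$ in (1).

The plant enters our bound through two numbers:
$$L=\max\{\|E\|,\ \|CEC^{-1}\|,\ \delta_1\|C\|\},\qquad q=\min\{j\in\mathbb Z_{\ge0}:2^j\delta_1\ge\|EC^{-1}\|\}.\tag{4}$$

The actuator applies $u(k)=Kx(k_i)$, where $k_i$ is the latest transmission instant and $k_0=0$. The measurement error is $e(k)=x(k_i)-x(k)$.

**Problem statement.** Given $\theta\in(0,1)$, find $K$ and a triggering rule that give ISS at level $(1-\theta)\delta_1$, with $k_{i+1}-k_i$ guaranteed to be as large as possible.

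## III. Main Theoretical Results

**Theorem 1.** *Let (3) hold, let $\theta\in(0,1)$, and put $\delta_2=(1-\theta/2)\delta_1$. Let $N=1$, or let $N\ge2$ be an integer with*
$$44\,NL+40\,q\,(NL)^2<\theta.\tag{5}$$
*Then there are a gain $K$, a matrix $R>0$ and a positive definite quadratic form $V$ with the following properties.*

*(a) If the input of (1) is held at a value $u$ for $N$ steps, then for all $x(0)$ and $w$,*
$$V(x(N))-V(x(0))\le(u-Kx(0))^TR(u-Kx(0))+\sum_{t=0}^{N-1}\big(\delta_2^{-2}\|w(t)\|^2-\|Cx(t)\|^2\big).\tag{6}$$

*(b) Suppose that the state is examined only at multiples of $N$, and is transmitted when*
$$e^TK^TRKe\ge\tfrac{\theta}{4}\,x^TFx.\tag{7}$$
*Then the loop is exponentially ISS at level $\delta=(1-\theta)\delta_1$, and every inter-event time is at least $N$. The same holds for the rule $\|e\|^2\ge\mu\|x\|^2$ whenever $\mu\ge0$ and $\mu\|K^TRK\|\le\theta\lambda_{\min}(F)/4$.*

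In particular, one may take
$$N=\max\Big\{1,\Big\lfloor \frac1L\min\Big(\frac{\theta}{90},\sqrt{\frac{\theta}{90q}}\Big)\Big\rfloor\Big\},\tag{8}$$
where the square root is read as $+\infty$ if $q=0$.

The proof uses three lemmas about the adjoint system. For a sequence $\xi\in\ell_2$, define its *residual* by
$$\eta(t)=C^{-1}\big(\xi(t)-A^T\xi(t+1)\big).$$
Call $\xi$ *$N$-admissible* if $\sum_{j=0}^{N-1}B^T\xi(iN+j)=0$ for every $i\ge1$. The first block is unconstrained.

**Lemma 1.** *Under (H), every $1$-admissible $\xi$ satisfies $\|\eta\|_2\ge\delta_1\|\xi\|_2$.*

*Proof.* Apply (H) with $w=\xi$. Since $\xi(t)^TBu(t)=0$ for all $t\ge0$, summation by parts gives
$$\|\xi\|_2^2=\sum_t\xi(t)^T\big(x(t+1)-Ax(t)\big)=\sum_t\eta(t)^TCx(t+1)\le\|\eta\|_2\|\xi\|_2/\delta_1.\qquad\blacksquare$$

The next lemma is the main step. It converts an $N$-admissible sequence into a $1$-admissible one. Repeated averaging, familiar from spline approximation [12], leaves an error that can be large compared with $\delta_1$. We remove that error with narrow notch filters at the alias frequencies.

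**Lemma 2.** *Assume (H). Let $N\ge2$ and $\tau=NL<1$. Every $N$-admissible $\xi$ satisfies*
$$\|\eta\|_2\ge\delta_1(1-22\tau-20q\tau^2)\|\xi\|_2.$$

*Proof.* We may assume $\|\xi\|_2=1$ and $\|\eta\|_2\le\delta_1$. Let $z$ be the shift $(z\xi)(t)=\xi(t+1)$. For $f$ analytic on the closed unit disc, $f(z)$ has operator norm at most $\|f\|_\infty$. The definition of $\eta$ gives
$$(1-z)\xi=zE^T\xi+C\eta,\qquad\text{so}\qquad\|(1-z)\xi\|_2\le2L.\tag{9}$$

*Step 1: the filter.* Let $\omega=e^{2\pi\mathrm i/N}$ and $(M\xi)(t)=\omega^t\xi(t)$. Write $f_j(z)=f(\omega^jz)$, so that $fM^j=M^jf_j$. The operator $G=\sum_{j=0}^{N-1}M^j$ multiplies by $N$ at multiples of $N$ and by zero elsewhere. With $r=1-2L$, define
$$a(z)=\frac1N\sum_{j=0}^{N-1}z^j,\qquad p(z)=\frac{(1+r)(1-z)}{2(1-rz)},\qquad h(z)=\prod_{j=1}^{N-1}p(\omega^jz)^q.$$
The function $p$ maps the unit disc onto the disc with diameter $[0,1]$. Hence $a$, $p$ and $h$ are bounded by one.

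The operator $S=aGa$ replaces $\xi(t)$ by the mean of $\xi$ over the block beginning at $N\lceil t/N\rceil$. Thus $\|S\|\le1$, and $B^T(S\xi)(t)=0$ for $t\ge1$. Analytic functions of $z$ use only present and later values. Therefore
$$\tilde\xi=ha^2S\xi=\sum_{j=0}^{N-1}M^jh_ja_j^3a\,\xi$$
is $1$-admissible.

For $0<j<N$ put $j'=\min(j,N-j)$. We shall use $|1-\omega^j|\ge4j'/N$ and $\sum_j(j')^{-2}\le4$.

*Step 2: the residual of $\tilde\xi$.* We have
$$(1-zA^T)M^j=M^j\big[(1-\omega^jz)-\omega^jzE^T\big],\qquad(1-\omega^jz)a_j=(1-z)a.$$
Together with (9), these identities give
$$\tilde\eta=haSa\,\eta+\sum_{j=1}^{N-1}M^jz\,h_j\gamma_j\,(1-z)\chi,\tag{10}$$
where
$$\chi=C^{-1}E^T\xi,\qquad\gamma_j=\frac{a_j^2\,a\,(a-\omega^ja_j)}{1-z}.$$
Each $\gamma_j$ is a polynomial, since $a_j(1)=0$.

On the unit circle, at least one of $|1-z|$ and $|1-\omega^jz|$ is at least $2j'/N$. Consequently
$$|aa_j|\le\frac1{j'},\qquad\Big|\frac{a_j}{1-z}\Big|=\Big|\frac{a}{1-\omega^jz}\Big|\le\frac N{2j'}.$$
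It follows that $\|\gamma_j\|_\infty\le N/(j')^2$ and $\sum_j\|\gamma_j\|_\infty\le4N$.

By (9), $(1-z)\chi=(C^{-1}E^TC)(z\chi+\eta)$, and the matrix here has norm at most $L$. Since $\|p/(1-z)\|_\infty\le1/(2L)$,
$$\|p^{i+1}\chi\|_2\le\tfrac12\big(\|p^i\chi\|_2+\|\eta\|_2\big).$$
By the choice of $q$, we obtain $\|p^q\chi\|_2\le2^{-q}\|\chi\|_2+\|\eta\|_2\le2\delta_1$. Hence $\|p^q(1-z)\chi\|_2\le3L\delta_1$.

For $j\ne0$, the function $h_j$ is $p^q$ times a function bounded by one. So (10) yields
$$\|\tilde\eta\|_2\le\|\eta\|_2+12\tau\delta_1.\tag{11}$$

*Step 3: the norm of $\tilde\xi$.* The operators $S$ and $a$ average values at most $2N$ and $N$ steps ahead, respectively. Telescoping and (9) give
$$\|(a^2S-1)\xi\|_2\le4N\cdot2L=8\tau.$$

On the closed disc, $|1-rz|\ge|1-z|/2$. Direct calculation then gives
$$|1-p(z)|\le\frac{4L}{|1-z|},\qquad|p'(z)|\le\frac{8L}{|1-z|^2}.$$
On the unit circle, $|p|^2+|1-p|^2=1$. Conjugate symmetry gives $0<h(1)\le1$, so
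$$1-h(1)\le1-h(1)^2\le q\sum_{j=1}^{N-1}|1-p(\omega^j)|^2\le4q\tau^2.$$

On the convex set $\{|z|\le1,\ |1-z|\le2/N\}$ we have $|1-\omega^jz|\ge2j'/N$, and thus $|h'|\le8qLN^2$. On the rest of the disc, $|h-h(1)|/|1-z|\le N$. Therefore
$$\|(h-1)\xi\|_2\le4q\tau^2+2L(N+8qLN^2)=2\tau+20q\tau^2.$$

Altogether $\|\tilde\xi\|_2\ge1-10\tau-20q\tau^2$. Apply Lemma 1 to $\tilde\xi$ and use (11). $\blacksquare$

The last lemma recovers a causal controller. It is an adjoint form of the classical storage-function construction [13].

**Lemma 3.** *Suppose that $\|\eta\|_2\ge\delta_3\|\xi\|_2$ for every $N$-admissible $\xi$. Then for each $0<\delta_2<\delta_3$ there are $K$, $R>0$ and $V>0$ satisfying (6).*

*Proof.* Index admissible sequences from $t=1$. For $\zeta=\mathrm{col}(\xi(1),\dots,\xi(N))$, let $\zeta^TQ\zeta$ be the infimum of
$$\sum_{t\ge1}\big(\|\eta(t)\|^2-\delta_2^2\|\xi(t)\|^2\big)$$
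over the admissible continuations of $\zeta$. This is a partial minimum of a bounded, coercive quadratic form. It is therefore quadratic, with $Q\ge(\delta_3^2-\delta_2^2)I$.

Put $\mathcal A=\mathrm{col}(A,0,\dots,0)$ and $\mathcal B=\mathrm{col}(B,\dots,B)$. Define $X>0$ by
$$\psi^TX\psi=\min_{\mathcal B^T\zeta=0}\big\{\|C^{-1}(\psi-A^T\xi(1))\|^2+\zeta^TQ\zeta\big\}.\tag{12}$$
Separating the first block from its continuation gives
$$\zeta^TQ\zeta+\delta_2^2\|\zeta\|^2=\sum_{t=1}^{N-1}\|\eta(t)\|^2+\xi(N)^TX\xi(N).\tag{13}$$
Set
$$V(x)=x^TX^{-1}x,\qquad R=\mathcal B^TQ^{-1}\mathcal B,\qquad K=-R^{-1}\mathcal B^TQ^{-1}\mathcal A.$$

Consider a trajectory with $x(0)=x$ and constant input $u$. Choose $\xi(N)=X^{-1}x(N)$, and determine $\xi(N-1),\dots,\xi(1)$ by $\eta(t)=Cx(t)$. Both sides of (13) then equal
$$Y:=V(x(N))+\sum_{t=1}^{N-1}\|Cx(t)\|^2.$$
Summation by parts also gives
$$Y=\zeta^T(\mathcal Ax+\mathcal Bu)+\sum_{t=0}^{N-1}\xi(t+1)^Tw(t).$$
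Subtract the left side of (13) from twice this expression and complete squares:
$$Y-\delta_2^{-2}\sum_{t=0}^{N-1}\|w(t)\|^2\le(\mathcal Ax+\mathcal Bu)^TQ^{-1}(\mathcal Ax+\mathcal Bu)=\zeta_*^TQ\zeta_*+(u-Kx)^TR(u-Kx).$$
Here $\zeta_*=Q^{-1}(\mathcal A+\mathcal BK)x$, which satisfies $\mathcal B^T\zeta_*=0$.

It remains to show that $Y_0:=\zeta_*^TQ\zeta_*+\|Cx\|^2\le V(x)$. For $\psi=\mathcal A^T\zeta_*+Fx$ we have $\psi^Tx=Y_0$, and (12) gives $\psi^TX\psi\le Y_0$. Thus $Y_0\le2\psi^Tx-\psi^TX\psi\le V(x)$. $\blacksquare$

*Proof of Theorem 1.* For $N=1$, part (a) follows from Lemmas 1 and 3. For $N\ge2$, condition (5) says that $\delta_1(1-22\tau-20q\tau^2)>\delta_2$, so Lemmas 2 and 3 apply.

For (b), note that $\delta/\delta_2\le1-\theta/2$. By (2) and convexity of the square,
$$\delta_2^{-2}\|w\|^2\le(1-\tfrac\theta2)\|Cx\|^2+\frac{2}{\theta\delta_2^2}\|d\|^2.$$
After each test and possible transmission, either rule leaves $e^TK^TRKe\le\frac\theta4\|Cx\|^2$. Hence (6) gives
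$$V(x(iN+N))-V(x(iN))\le-\frac\theta4\|Cx(iN)\|^2+\frac{2}{\theta\delta_2^2}\sum_{t=iN}^{iN+N-1}\|d(t)\|^2.$$
Since $F>0$, this proves exponential ISS at multiples of $N$. Since $R>0$, the held input is bounded by a constant times $\|x(iN)\|$. The estimate therefore extends to the intermediate steps. $\blacksquare$

**Corollary 1.** *Let $F=I$ and $m<n$, and let (3) hold. Then $L=\|A-I\|$. If $q\theta\le90$, the plant is stabilized at level $(1-\theta)\delta_1$ with average transmission rate at most*
$$\min\{1,\ 180\,\|A-I\|/\theta\}$$
*along every trajectory.*

*Proof.* Apply Lemma 1 to $\xi(t)=\rho^t\xi_0$, where $0\ne\xi_0\in\ker B^T$, and let $\rho\uparrow1$. This gives $\delta_1\le\|A-I\|$. Now use (8). $\blacksquare$

**Remark 1.** Lemmas 1 and 3, with $N=1$, show that (H) implies (3) at every smaller level.

**Remark 2.** Inequality (6) is a standard $H_\infty$ state-feedback condition for the plant lifted over $N$ steps. A gain can thus be computed by the usual Riccati or matrix-inequality methods. Deriving a trigger from the completed square is also familiar; see [10], [14]. The new assertion is that this problem is always feasible under (5).

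### Comparison with existing results

The hypothesis of [1, Theorem 2] implies ours. We use its symbols $P,\epsilon,Z,F,R_1,R_2$ and $Q_1>0$, and write $K_1$ and $K_v$ for its real and virtual gains.

An eigenvalue $t$ of $\epsilon P$ gives the eigenvalue
$$\frac{1-t+t^2}{1-t}=3t+\frac{(1-2t)^2}{1-t}$$
of $\epsilon Z$. So $Z>0$ forces $t<1$ and $Z\ge3P$.

Let $\Sigma$ be the matrix inverted in the Riccati equation of [1]. We read both gain formulas with this matrix, which corrects a transposition misprint in the second. Expanding $A^T\Sigma^{-1}\Sigma\Sigma^{-1}A$ gives $A^T\Sigma^{-1}A\ge K_1^TR_1K_1+K_v^TR_2K_v$. Hence $P\ge A_1^TZA_1+F+Q_1$, and
$$(A_1x+w)^TP(A_1x+w)-x^TPx\le w^TZw-x^T(F+Q_1)x.$$
In the coordinates $Z^{1/2}x$, this is (3) with $\delta_1=1$ and a positive definite weight. The set $\Delta A^TZ\Delta A\le F$ lies within level $1-\theta$ for some $\theta>0$.

Thus Theorem 1 applies to every plant covered by [1, Theorem 2], and (6) also gives the ISS with respect to $e$ sought there. The gain is redesigned for the period $N$.

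## IV. Examples and Comparative Studies

Suppose that $F=I$, $m<n$, $\|A-I\|=10^{-4}$ and $\theta=0.1$. Formula (8) gives $N=11$ whenever $q\le900$, whatever the dimension and the input matrix. The constants have not been optimized. The next two results show that the orders cannot be improved in general.

The first example is
$$A=\begin{bmatrix}1-b&0&0\\0&1+\lambda&b\\0&0&1\end{bmatrix},\qquad B=\begin{bmatrix}0\\0\\1\end{bmatrix},\qquad F=I.\tag{14}$$
A *causal controller* is any rule that determines $u(k)$ from $x(0),\dots,x(k)$. Let $\mathcal N(T)$ count the times $0<k<T$ at which $u(k)\ne u(k-1)$. With a zero-order hold, each such change requires a transmission.

**Theorem 2.** *There are absolute constants $c_0,c>0$ with the following property. Let $0<L_0,\theta\le c_0$ and $0<\delta_1\le L_0/4$. With $\lambda=L_0/2$ and $b=(1+4\lambda)\delta_1$, the plant (14) satisfies (3) and has $L_0/2\le L\le L_0$.*

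*Take $d=0$ and $x(0)=(1,0,0)^T$. If a causal controller keeps the state bounded for every uncertainty sequence of level $(1-\theta)\delta_1$, then for some such sequence*
$$\liminf_{T\to\infty}\frac{\mathcal N(T)}{T}\ge c\min\{1,L_0/\theta\}.$$

The proof is in Appendix A. The bound matches Corollary 1 up to an absolute factor. It allows nonlinear and dynamic controllers, and triggers that observe the state at every step.

**Theorem 3.** *There are absolute constants $\nu_0,c_1$ with the following property. For every integer $\nu\ge\nu_0$ and every $0<\lambda\le1/4$, there is a single-input plant of order $\nu+2$, with $F=I$, that satisfies (3) at some level $\delta_1$ and has $\lambda\le L\le5\lambda$ and $q\le c_1\nu$.*

*For this plant, if $1/\nu\le\theta<1$, $N\ge2$, and (6) holds with $\delta_2=(1-\theta/2)\delta_1$, then $NL\le c_1\sqrt{\theta/\nu}$.*

The proof is in Appendix B.

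## V. Conclusion

Giving up a fraction $\theta$ of the Riccati margin always permits the inter-event time (8). When $L$ and $\theta$ are small and $q\theta$ is bounded, the resulting transmission rate has the best possible order in the worst case over plants.

The results have three limits.

- If $L$ is not small compared with $\theta$, the guarantee is only $N=1$.
- The reference margin is the Riccati margin, which non-quadratic designs may exceed.
- We have not shown that the square-root term is necessary for aperiodic controllers.

## Appendix A: Proof of Theorem 2

*The Riccati condition.* For small $c_0$ we have $b\le\lambda$ and $L=\sqrt{\lambda^2+b^2}$. Put $y=(1+\lambda)x_2+bx_3$ and $u=-x_3-(1+\lambda)y/b$. Then
$$y^+=(1+\lambda)w_2+bw_3,\qquad(x_2,x_3)^+=(w_2,w_3)+\big(1,-(1+\lambda)/b\big)y.$$
The $\ell_2$ gain of this subsystem is at most
$$1+\frac{(1+\lambda)^2+b^2}{b}<\frac{1+4\lambda}{b}=\frac1{\delta_1}.$$
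The first coordinate is decoupled and has gain $1/b$. So (H) holds at a level above $\delta_1$, and Remark 1 gives (3).

*Parameters.* Put $\vartheta=\theta+4\lambda$ and $\delta=(1-\vartheta)b$, so that $\delta\le(1-\theta)\delta_1$. Define
$$\kappa=32\vartheta b/\lambda,\qquad\alpha=20\sqrt\vartheta,\qquad H=\lceil20000\,\vartheta/\lambda\rceil.$$
Then $\kappa\le32\vartheta$ and $bH\le\lambda H\le20001\vartheta$. All estimates below hold once $\vartheta$ is smaller than an absolute constant.

For $x_1>0$ let
$$W(x)=\max_{|s|\le1}f(s),\qquad f(s)=(1-\kappa s^2)(x_1+sx_2).$$
We have $W\ge x_1$, and any maximizer $s_*$ satisfies $s_*x_2\ge0$. We construct an uncertainty sequence that makes $W$ grow unless the input changes often.

*Playing a parameter $s$.* Count time from the start of a stage, and let $s_t=s(1+\lambda)^{-t}$, where $|s|\le1$. At step $t$, with $\sigma=s_{t+1}$, apply
$$w=\delta\sqrt{\frac{x_1^2+x_3^2}{1+\sigma^2}}\,(1,\sigma,0)^T.$$
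This equals $\Delta A\,x$ for $\Delta A=wx^T/\|x\|^2$, whose norm is at most $\delta$. It keeps $x_1^+\ge(1-b)x_1>0$.

Let $J_t=x_1(t)+s_tx_2(t)$, $r=\sigma+x_3/x_1$ and $p=1-\sigma x_3/x_1$. Then
$$J_{t+1}-J_t=x_1\big(\delta\sqrt{p^2+r^2}-bp\big).$$
The bracket decreases in $p$, and $p=1+\sigma^2-\sigma r\le2+|r|$. It is therefore at least $\delta r^2/(4+3|r|)-\vartheta b(2+|r|)$. Treating $|r|\le1$ and $|r|\ge1$ separately gives
$$J_{t+1}-J_t\ge bx_1\big(\tfrac18\min(r^2,1)-3\vartheta\big).\tag{15}$$

*A stage with $|s_*|\ge1/2$.* Play $s_*$ for one step. Since $x_1\le J_0$, (15) gives $J_1\ge(1-3\vartheta b)J_0$. The weight $1-\kappa s_t^2$ increases by a factor of at least $1+\kappa\lambda/4=1+8\vartheta b$. Hence $W$ is multiplied by at least $e^{2\vartheta b}$.

*A stage with $|s_*|<1/2$.* Measure the state and input in units for which $x_1(0)=1$. From $f'(s_*)=0$ we get $|x_2(0)|\le2\kappa$. Thus the initial value $W_0$ lies in $[1,1+2\kappa]$, and $|f''|\le3\kappa$ on $[-1,1]$. It follows that
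$$f(s_*\pm\alpha)\ge W_0-\tfrac32\kappa\alpha^2\ge W_0-\vartheta bH.\tag{16}$$

If the input stays constant during the stage, the third coordinate will be $\bar x_3(t)=x_3(0)+tu(0)$. For $0\le t<H$, the values of $s_{t+1}$ produced by $s_*+\alpha$ and $s_*-\alpha$ differ by at least $1.9\alpha$. So one of the two choices has
$$|s_{t+1}+\bar x_3(t)|\ge0.95\alpha$$
for at least half of these $t$. Play that choice $s$ for $H$ steps, and let $W_H$ be the final value of $W$.

Throughout the stage, $x_1\ge1-bH\ge1-\alpha/10$. If $x_1$ ever exceeds $1+\alpha/10$, then
$$W_H\ge(1+\alpha/10)(1-bH)\ge W_0e^{2\vartheta bH},$$
because $\alpha=20\sqrt\vartheta$ while $\kappa$ and $bH$ are $O(\vartheta)$.

Otherwise $|x_1-1|\le\alpha/10$ throughout, and every increment in (15) is at least $-4\vartheta b$. Then $J_H>0$ and
$$W_H\ge f(s)+(1-\kappa s^2)(J_H-J_0).$$
By (16), whatever the controller does,
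$$W_H\ge W_0-5\vartheta bH\ge W_0e^{-6\vartheta bH}.$$

If moreover the input stays constant, then $|r|\ge0.8\alpha$ on at least half of the steps. On those steps the increment is at least $27\vartheta b$. In this case
$$W_H\ge W_0+10\vartheta bH\ge W_0e^{2\vartheta bH}.$$

*Counting.* Concatenate the stages. At the end $T$ of any stage,
$$\ln W(x(T))\ge\ln W(x(0))+2\vartheta b\,\big(T-4H\mathcal N(T)\big).$$
The state is bounded, so $W$ is bounded. Stages last at most $H$ steps. Therefore
$$\liminf_{T\to\infty}\frac{\mathcal N(T)}T\ge\frac1{4H}\ge\frac{\lambda}{80004(\theta+4\lambda)}.\qquad\blacksquare$$

## Appendix B: Proof of Theorem 3

For $0\le j\le\nu$ let $\lambda_j=\lambda(1+j/\nu)$ and $\alpha_j=e^{\lambda_j}$. Consider the plant with state $(y_0,\dots,y_\nu,v)$ given by
$$y_j^+=\alpha_jy_j+b_jv+w_j,\qquad v^+=v+u+w_v,$$
where $b_0=28^{-\nu}\lambda/\nu^4$ and $b_j=\lambda/\nu^2$ for $j\ge1$. The vector $b=(b_j)$ has $\|b\|\le2\lambda/\nu$, and $\lambda\le\|A-I\|\le5\lambda$.

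Write $\hat v(\alpha)=\sum_tv(t)\alpha^{-t}$. For zero initial state and $v,w\in\ell_2$, we have $y_j\in\ell_2$ exactly when
$$b_j\hat v(\alpha_j)+\hat w_j(\alpha_j)=0.\tag{17}$$
In that case $\|y_j\|_2\le\|b_jv+w_j\|_2/\lambda$.

*Control at every step.* Let $\Theta_j$ be the Blaschke product for $|\alpha|>1$ with zeros $\alpha_i$, $i\ne j$. Then
$$\pi_j:=|\Theta_j(\alpha_j)|=\prod_{i\ne j}\frac{\sinh(|\lambda_i-\lambda_j|/2)}{\sinh((\lambda_i+\lambda_j)/2)}\ge\frac{j!(\nu-j)!}{(5\nu)^\nu}\ge28^{-\nu}.$$
The filter
$$T_j(\alpha)=-\frac{\alpha_j^2\,\Theta_j(\alpha)}{\alpha^2\,b_j\Theta_j(\alpha_j)}$$
has gain $g_j=\alpha_j^2/(b_j\pi_j)$. Hence
$$28^\nu\nu^4/\lambda\le g_0\le2\cdot28^{2\nu}\nu^4/\lambda,\qquad\sum_{j\ge1}g_j\le3g_0/\nu.$$

In (H), the value $v(1)=w_v(0)$ is forced, and $v(t)$ is free for $t\ge2$. Absorb the forced value into the disturbances of the $y_j$. This gives $\tilde w$ with $\|\tilde w\|_2\le(1+1/\nu)\|w\|_2$. Choose the free part of $v$ as $\sum_jT_j\tilde w_j$. Then (17) holds, and
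$$\frac{\|x\|_2}{\|w\|_2}\le g_0\Big\{\Big[\big(1+\tfrac3\nu\big)\big(1+\tfrac2\nu\big)+\tfrac1\nu\Big]\big(1+\tfrac1\nu\big)+\tfrac1\nu\Big\}\le g_0e^{8/\nu}.$$
By Remark 1, (3) holds at $\delta_1=e^{-9/\nu}/g_0$. The stated bounds on $L$ and $q$ follow.

*Control every $N$ steps.* Put $\tau=N\lambda$. Apply $w_0(t)=\alpha_0^{-t}$, with all other disturbances zero and $x(0)=0$. Let the input on block $i$ be $\bar u_i=Kx(iN)$. Inequality (6) gives $\delta_2\|x\|_2\le\|w\|_2$, so (17) holds.

Let $s_i$ be the sum of $v$ over block $i$, and let $U(\beta)=\sum_i\bar u_i\beta^{-i}$. Then $\|s\|_2\le\sqrt N\|v\|_2$, and
$$\hat v(\alpha)=\frac{\sum_{t=0}^{N-1}\alpha^{-t}}{\alpha-1}\,U(\alpha^N),\qquad\hat s(\beta)=\Big(\frac{N^2}{\beta-1}+\frac{N(N-1)}2\Big)U(\beta).$$
Thus $\hat s(\alpha_j^N)=0$ for $j\ge1$, while
$$|\hat s(\alpha_0^N)|\ge e^{-\tau}|\hat v(\alpha_0)|=\frac{e^{-\tau}\|w\|_2}{b_0\sqrt{1-e^{-2\lambda}}}.$$
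Dividing $\hat s$ by the Blaschke product with these zeros and applying the Cauchy–Schwarz inequality gives
$$|\hat s(\alpha_0^N)|\le\frac{\Pi_N\|s\|_2}{\sqrt{1-e^{-2\tau}}},\qquad\Pi_N=\prod_{j=1}^\nu\frac{\sinh(N(\lambda_j-\lambda_0)/2)}{\sinh(N(\lambda_j+\lambda_0)/2)}.$$
Since $1-e^{-2\tau}\ge2\tau e^{-2\tau}$ and $1-e^{-2\lambda}\le2\lambda$, we conclude that $\delta_2\le e^{2\tau}b_0\Pi_N$.

The function $\phi(t)=\ln(\sinh t/t)$ is convex and increasing on $t\ge0$. It satisfies $\phi(0)=0$ and $\phi(t)\ge\min(t^2,t)/7$. The logarithm of the $j$th factor of $\Pi_N$ is
$$\ln\frac{\lambda_j-\lambda_0}{\lambda_j+\lambda_0}-\Big[\phi\big(N(\lambda_j+\lambda_0)/2\big)-\phi\big(N(\lambda_j-\lambda_0)/2\big)\Big].$$
By convexity, the bracket is at least $\phi(\tau)$. The corresponding bracket for $\Pi_1=\pi_0$ is at most $\phi(3\lambda/2)\le\frac34\phi(\tau)$, because $N\ge2$. Therefore $\Pi_N\le\pi_0e^{-\nu\phi(\tau)/4}$, and
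$$e^{-\theta}\le\frac{\delta_2}{\delta_1}\le\exp\Big(\frac9\nu+3\tau-\frac{\nu\phi(\tau)}4\Big).$$
As $\theta\ge1/\nu$, this gives $\nu\min(\tau^2,\tau)\le280\theta+84\tau$. For $\nu>364$ it forces $\tau<1$, and then
$$\tau\le84/\nu+\sqrt{280\theta/\nu}\le101\sqrt{\theta/\nu}.$$
Finally, $NL\le5\tau$. $\blacksquare$
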